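# The size of the smallest universal code for spatially sampled Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian memoryless multiple source has $m$ components and an unknown covariance matrix in a compact convex set. A fixed set of $k$ components is sampled and compressed, and all $m$ are to be reproduced within a given mean-squared error. Boda found the exponential growth rate $R$ of the smallest code for this task. We determine its size to within a factor $1+o(1)$, in both the Bayesian and nonBayesian settings, through a variational problem over matrices of fixed size. For regular priors and low distortion, the logarithm of the size at blocklength $n$ is $nR+\frac{k^2+k+2}{4}\ln n$ plus an explicit constant plus $o(1)$. In the nonBayesian setting it is $nR+\frac12\ln n+O(1)$ at almost every distortion level, so universality then costs only a bounded number of bits. At the remaining levels it is at most $nR+\ln n+O(1)$, and this bound is sharp.

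**Keywords:** Fixed-set sampling, Gaussian memoryless multiple source, redundancy, universal sampling rate distortion function.

## I. Introduction

Suppose that the covariance matrix of $m$ jointly Gaussian memoryless sources lies somewhere in a compact convex set $\Theta$. An encoder sees $n$ samples of $k$ of the sources and sends one of $J$ messages, from which all $m$ sources must be reproduced with mean-squared error at most $\Delta$. The error is either averaged over a prior on $\Theta$ or maximized over $\Theta$. Let $J_n(\Delta)$ be the least possible $J$. The main theorem of Boda [1, Theorem 4] identifies its exponential growth rate, the universal sampling rate distortion function (USRDf), and so gives $\ln J_n(\Delta)$ with an error $o(n)$. We reduce this error to $o(1)$.

Joint spatial sampling and compression of discrete sources was studied by Boda and Narayan [2], [3]. Temporal sampling of Gaussian sources is treated in [4], and coding for the worst member of a fully observed class in [5], [6]. These results concern the first-order rate.

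For known statistics, the redundancy $\frac12\ln n$ appears in Wyner's Gaussian achievability bound [7] and in the finite-alphabet theorem of Zhang, Yang and Wei [8]. Fan [9] treats variable-length codes on general alphabets. For unknown statistics, upper bounds are given in [10], [12], and minimax redundancy under a different criterion is studied in [13]. Closest to our problem is the work of Yang and Zhang [11], who found the coefficient of $\ln n$ for universal fixed-rate codes on finite alphabets, with an error $o(\ln n)$. In lossless coding the Bayesian redundancy is known through its constant term, by Clarke and Barron [14]. We know of no published counterpart for universal fixed-rate lossy codes, even for $k=m$.

Several ideas below come from earlier work. The reduction to coding a conditional mean is that of Wolf and Ziv [15], and the separation of gain and shape goes back to Sakrison [16]. Euler's constant enters as in Zador's random-coding bound [17]. Our converse needs a partial covering estimate of the kind that Hoehner and Kur [18] proved for subexponentially many antipodal caps. We obtain it from a Gaussian orthant inequality built on Mulgund's truncated normal potential [19], using a perturbation suggested by the stationarity arguments of [20].

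Our contributions are three theorems. Theorem 1 characterizes $\ln J_n(\Delta)$ up to $o(1)$ in both settings, for an arbitrary prior. Theorem 2 evaluates the Bayesian expression under regularity conditions. Theorem 3 shows that the nonBayesian price of universality is bounded at almost every $\Delta$, and never exceeds $\frac12\ln n+O(1)$, however many parameters are unknown.

Section II fixes the model and Section III states the results, with examples. Section IV gives the achievability proofs and then the converses. Technical lemmas are proved in the Appendix.

## II. Preliminaries

Logarithms are natural, $\gamma$ is Euler's constant, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the trace inner product and its norm. Fix $A\subseteq\mathcal M=\{1,\dots,m\}$ with $|A|=k\ge1$. Let $\Theta$ be a compact convex set of positive-definite $m\times m$ matrices. Given $\theta=\tau\in\Theta$, the $m\times n$ matrix $X^n_{\mathcal M}$ has i.i.d. $\mathcal N(0,\tau)$ columns. Its rows in $A$ form $X_A^n$. A prior $\nu$ is any probability law for $\theta$ on $\Theta$.

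**Definition 1.** A code of size $J$ consists of measurable maps $f:\mathbb R^{k\times n}\to\{1,\dots,J\}$ and $\varphi:\{1,\dots,J\}\to\mathbb R^{m\times n}$. We denote by $J_n(\Delta)$ the least size of a code with
$$\mathbb E\|X^n_{\mathcal M}-\varphi(f(X_A^n))\|^2\le n\Delta .$$
In the *Bayesian* setting the expectation includes $\theta\sim\nu$. In the *nonBayesian* setting the inequality must hold given $\theta=\tau$, for every $\tau\in\Theta$.

**Definition 2** (reverse water-filling). For $R>0$ and a matrix $F\ne0$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $FF^T$. Define $\alpha=\alpha(F)$ by $\sum_i\frac12\ln^+(\lambda_i/\alpha)=R$, and put
$$p_i=\Big(1-\frac\alpha{\lambda_i}\Big)^+,\qquad v=\sum_i\frac{p_i}{1+p_i},\qquad T(F)=(FF^T-\alpha I)^+,\qquad g(F)=\operatorname{tr}T(F),$$
with $p_i=0$ if $\lambda_i=0$. Let $P(F)$ have the eigenvectors of $FF^T$ and eigenvalues $p_i$. A subscript $R$ is added when needed. Differentiation gives $\partial_Rg=2\alpha$, and shows that $\ln\alpha$ is decreasing and $2$-Lipschitz in $R$.

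Write $\tau_A$ and $\tau_{\mathcal MA}$ for the $k\times k$ and $m\times k$ blocks of $\tau$, and set
$$C_\tau=\tau_{\mathcal MA}\tau_A^{-1},\qquad F_\tau=C_\tau\tau_A^{1/2},\qquad D(R,\tau)=\operatorname{tr}\tau-g_R(F_\tau).$$
The inverse of $D(\cdot,\tau)$ is the sampling rate distortion function $\rho_A(\Delta,\tau)$ for known $\tau$ [1, Theorem 1], taken as $0$ for $\Delta\ge\operatorname{tr}\tau$. Put $\theta_1=\theta_A$, $\bar C(\sigma)=\mathbb E[C_\theta\mid\theta_1=\sigma]$ and $\bar F(\sigma)=\bar C(\sigma)\sigma^{1/2}$. The functions
$$D^{\mathcal B}(R)=\mathbb E[\operatorname{tr}\theta-g_R(\bar F(\theta_1))],\qquad D^{n\mathcal B}(R)=\max_{\tau\in\Theta}D(R,\tau)$$
are convex and strictly decreasing. Throughout, $\Delta=D^{\mathcal B}(R)$ or $\Delta=D^{n\mathcal B}(R)$, according to the setting, with $0<R<\infty$. This covers all nontrivial distortion levels.

## III. Results

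### A. Universal setting

Given a prior, define the *gain* of the observed block by
$$F_n=\hat C S^{1/2},\qquad\text{where } S=\tfrac1nX_A^n(X_A^n)^T,\quad \hat C=\mathbb E[C_\theta\mid S].$$
Every codeword can be written as $\sqrt n\,HV$, with an $m\times m$ gain $H$ and $VV^T=I_m$. To measure the loss from a mismatch of gains, put
$$\mathcal I(\Gamma)=-\tfrac12\ln\det(I-\Gamma\Gamma^T),\qquad \mathcal K=\{\Gamma\in\mathbb R^{k\times m}:\Gamma\Gamma^T\prec I,\ \mathcal I(\Gamma)\le R\},$$
$$h(B)=\max_{\Gamma\in\mathcal K}\langle B,\Gamma\rangle,\qquad \delta(F,H)=g(F)+\|H\|^2-2h(F^TH).$$
For a probability law $\pi$ on $\mathbb R^{m\times m}$, let
$$Z_\pi(F)=\int e^{-n\delta(F,H)/(2\alpha(F))}\,\pi(dH),\qquad \chi(F)=\tfrac12\ln\Big[2\pi v\prod_{i\le j\le k}(1-p_ip_j)\Big]-\gamma,$$
where $2\pi$ in $\chi$ is the usual constant. With $\alpha,g,\chi,Z_\pi$ evaluated at $F_n$, define
$$L_n(\nu,R)=nR+\tfrac12\ln n+\inf_\pi\frac{\mathbb E\big[n(\operatorname{tr}\theta-g-\Delta)+2\alpha(\chi-\ln Z_\pi)\big]}{\mathbb E[2\alpha]}.\tag{1}$$

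**Theorem 1.** *In the Bayesian setting, for large $n$ the equation $\mathbb E[\operatorname{tr}\theta-g_{R_n}(F_n)]=\Delta$ has a unique root $R_n$. Moreover $R_n\to R$, and*
$$\ln J_n(\Delta)=L_n(\nu,R_n)+o(1)=nR_n+O(\ln n).$$
*In the nonBayesian setting,*
$$\ln J_n(\Delta)=\sup_\nu L_n(\nu,R)+o(1).$$

*Remark.* The infimum in (1) still depends on $n$, but it involves only matrices of order at most $m$. The next two theorems extract explicit expansions from it.

### B. Bayesian setting

Identify symmetric $k\times k$ matrices with $\mathbb R^d$, where $d=k(k+1)/2$. Assume:

- (a) $\theta_1$ has a bounded pdf $\nu_1$, with support $\Theta_1$;
- (b) $\bar C$ extends to a $C^1$ function on a neighbourhood of $\Theta_1$;
- (c) $\lambda_k>\alpha$ at $\bar F(\sigma)$, for every $\sigma\in\Theta_1$.

Condition (c) always holds if $k=1$. For any $k$ it holds on an interval of low distortion levels.

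Evaluate $\alpha,\lambda_i,v,\chi$ at $\bar F(\sigma)$, and let $q=\alpha\nu_1/\mathbb E\alpha$. Let $\dot T$ be the derivative of $T(\bar F(\sigma))$ in the direction $x\in\mathbb R^d$, written in an eigenbasis of $\bar F\bar F^T$. Define a symmetric $d\times d$ matrix $Q_\sigma$ by
$$x^TQ_\sigma x=\sum_{\substack{i,j\le m\\ \min(i,j)\le k}}\frac{\dot T_{ij}^2}{2(\lambda_i+\lambda_j-\alpha)}+\frac{\alpha}{4v}\Big(\sum_{i\le k}\frac{\dot T_{ii}}{2\lambda_i-\alpha}\Big)^2.\tag{2}$$
Let $\Xi$ be centered Gaussian with the covariance of $X_AX_A^T$ for $X_A\sim\mathcal N(0,\sigma)$. With $\bar C'(\sigma)[\Xi]$ denoting a directional derivative, put
$$b(\sigma)=\tfrac12\,\mathbb E\,\partial_t^2\,g\big((\bar C(\sigma)+t\,\bar C'(\sigma)[\Xi])\,\sigma^{1/2}\big)\Big|_{t=0}.$$
This term is the cost of estimating the regression of the unsampled components on the sampled ones.

**Theorem 2.** *Under* (a)–(c),
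$$\ln J_n(\Delta)=nR+\frac12\ln(en)+\frac d2\ln\frac n{2\pi e}+\int q\Big[\chi+\frac b{2\alpha}+\frac12\ln\det\frac{Q_\sigma}\alpha-\ln q\Big]d\sigma+o(1).$$

**Example 1.** Let $\bar C$ be constant, as it is when $k=m$. Write $M=\bar F\bar F^T$ and $\bar p=\frac1k\sum p_i$. On the leading $k\times k$ block,
$$\dot T=\dot M-\frac\alpha k\Big(\sum_{i\le k}\frac{\dot M_{ii}}{\lambda_i}\Big)I,$$
and this linear map has determinant $\bar p$. The Fisher information $\mathcal J_\sigma$ of $\mathcal N(0,\sigma)$ is the form $\sum_{i,j\le k}\dot M_{ij}^2/(2\lambda_i\lambda_j)$. Also $\alpha(\lambda_i+\lambda_j-\alpha)=\lambda_i\lambda_j(1-p_ip_j)$, and the rank-one term in (2) multiplies the determinant by $k/(2v)$. Hence
$$\ln J_n(\Delta)=nR+\Big[\frac d2\ln\frac n{2\pi e}+\int q\ln\frac{\sqrt{\det\mathcal J_\sigma}}q\Big]+\frac12\ln(\pi ekn)-\gamma+\int q\ln\bar p+o(1).$$
The bracket is the Clarke–Barron expression [14], with the prior tilted by the water level. ∎

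### C. NonBayesian setting

**Theorem 3.** *The nonBayesian USRDf is $R=\max_{\tau\in\Theta}\rho_A(\Delta,\tau)$, and*
$$\tfrac12\ln n-O(1)\le\ln J_n(\Delta)-nR\le\ln n+O(1).\tag{3}$$
*Suppose that, for some $\alpha_*$,*
$$D^{n\mathcal B}(R+t)=\Delta-2\alpha_*t+O(t^2)\quad\text{as }t\to0.\tag{4}$$
*Then $\ln J_n(\Delta)=nR+\frac12\ln n+O(1)$. For every $\Theta$, condition (4) holds at Lebesgue-almost every $\Delta$.*

*Remark.* A singleton class always satisfies (4). Thus, under (4), a code for all of $\Theta$ needs only $O(1)$ more bits than the best code for its least favourable member alone.

**Example 2.** Every coefficient allowed by (3) occurs. Take $m=2$, $A=\{1\}$, $\Delta=3$, $2\le r\le\infty$ and
$$\Theta=\{\operatorname{diag}(s,y):|s-2|\le1,\ \tfrac14\le y\le3-s/2-|s-2|^r\},$$
where the power is omitted if $r=\infty$. Then $R=\frac12\ln2$ and $g=\alpha=S/2$, so $\mathbb E[\operatorname{tr}\theta-g-\Delta]\le-\mathbb E|s-2|^r$. Also $\delta\ge(\|H\|-\sqrt{S/2})^2$, with equality for $H=\operatorname{diag}(x,0)$.

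Giving $x$ a Cauchy law of centre $1$ and scale $n^{-1/r}$ yields
$$-\ln Z_\pi\le(\tfrac12-\tfrac1r)\ln n+2\ln(1+n^{1/r}|S-2|)+O(1)$$
for $S$ in compact subsets of $(0,\infty)$. In (1), the middle term is absorbed by $-n\mathbb E|s-2|^r$, up to $O(1)$.

Conversely, take $s$ uniform on $|s-2|\le n^{-1/r}$ and $y$ maximal. For suitable $c,K>0$,
$$\ln Z_\pi\le Kn(S-s)^2+\ln\int e^{-cn(\|H\|-\sqrt{s/2})^2}\pi(dH).$$
The integral has mean $O(n^{1/r-1/2})$ for every $\pi$. Jensen's inequality and Theorem 1 now give
$$\ln J_n(3)=nR+(1-1/r)\ln n+O(1).\qquad∎$$

## IV. Proofs

Positive constants $c,K$ do not depend on $n$ and may change between occurrences. Let $\mathcal D_n(\nu,J)$ be the infimum of the total Bayesian distortion over codes of size $J$. The central step is
$$\mathcal D_n(\nu,J)=n\Delta+\mathbb E[2\alpha(F_n)]\,\big(L_n(\nu,R)-\ln J\big)+o(1).\tag{5}$$
Here $\Delta$ cancels. We prove (5) uniformly over priors, over $R$ in compact subsets of $(0,\infty)$, and over $|\ln J-nR|\le K\ln n$. Note that $\mathbb E[2\alpha(F_n)]$ is bounded above and away from zero.

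Except with probability $e^{-cn}$, the matrix $S$ lies in a fixed compact set of positive-definite matrices. Then $F_n$ lies in a fixed compact set $\mathcal F$ of rank-$k$ matrices, because the rows of $\hat C$ in $A$ form the identity. Let $\mathcal G$ be the ball of radius $2\max_{\mathcal F}\|F\|$ in $\mathbb R^{m\times m}$. For $F\in\mathcal F$ and $H\notin\mathcal G$ we have $\delta(F,H)\ge g(F)=\delta(F,0)$.

**Lemma 4.**

1. *If $0\preceq P'\prec I$ and $\det(I-P')\ge e^{-2R}$, then $g(F)-\langle P',FF^T\rangle\ge\frac{\alpha(F)}2\|P(F)-P'\|^2$.*
2. $0\le g(F)-\langle P(F'),FF^T\rangle\le\|FF^T-F'F'^T\|^2/(2\alpha(F'))$.
3. *If $H'H'^T=T(F)$, then $0\le\delta(F,H)\le\|H-H'\|^2$. On $\mathcal F\times\mathcal G$, $\|HH^T-T(F)\|^2\le K\delta(F,H)$.*

Let $\pi_0$ be uniform on an $n^{-1/2}$-net of $\mathcal G$ that contains $0$ and has $O(n^{m^2/2})$ points. Call $\pi$ *admissible* if $\pi\ge\pi_0/(2n)$. Then $n^{-K}\le Z_\pi\le1$ on $\mathcal F$, and $-2\alpha\ln Z_\pi(F)\le Kn\|F\|^2$ everywhere. The function $\chi$ is bounded, and all codebooks below contain $0$. By Cauchy–Schwarz, the exceptional event for $S$ therefore contributes $o(1)$ to each expectation, and we omit it.

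Any $\pi$ becomes admissible, at cost $o(1)$ in (1), on mixing in $\pi_0$ with weight $1/n$. We do this without further mention. Mass outside $\mathcal G$ can be moved to $0$ without decreasing $Z_\pi$ on $\mathcal F$.

Write $X_A^n=\sqrt nS^{1/2}U$. The matrix $U$ is uniform on $\{UU^T=I_k\}$ and independent of $(\theta,S)$. Hence $\mathbb E[X^n_{\mathcal M}\mid X_A^n]=\sqrt nF_nU$. For fixed $F$ and a codebook $\mathcal C$, set
$$\xi(y)=\frac{ng(F)+\|y\|^2-2\sqrt n\langle FU,y\rangle}{2\alpha(F)},\qquad \psi_{\mathcal C}(F)=\mathbb E_U\min_{y\in\mathcal C}\xi(y).$$
By orthogonality, the Bayesian distortion of $\mathcal C$ with its best encoder is
$$\mathbb E\big[n(\operatorname{tr}\theta-g(F_n))+2\alpha(F_n)\psi_{\mathcal C}(F_n)\big].\tag{6}$$

**Lemma 5.** *For $B\neq0$, the maximizer $\Gamma_B$ defining $h(B)$ is unique, and $\nabla\mathcal I(\Gamma_B)=\beta B$ with $\beta>0$. Both are smooth in $(B,R)$. Let $\kappa=[2\pi v\prod_{i\le j}(1-p_ip_j)]^{-1/2}$, computed with the eigenvalues $p_i$ of $\Gamma_B\Gamma_B^T$. If $VV^T=I_m$, then, uniformly for $B$ in compact sets avoiding $0$ and $|x|\le n^{1/4}$,*
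$$\mathbb P\big(n\langle B,UV^T\rangle\ge nh(B)+x\big)=(1+o(1))\,\kappa\, n^{-1/2}e^{-nR-\beta x}.$$
*For all real $x$ this probability is at most $Kn^{-1/2}e^{-nR-\beta'x}$, where $\beta'=\beta(n-k-m-1)/n$.*

**Lemma 6.** *For $F\in\mathcal F$ and admissible $\pi$, put*
$$u_0=nR-\ln J+\tfrac12\ln n+\chi(F)+\gamma-\ln Z_\pi(F),\qquad \Lambda(x)=J\int\mathbb P\big(\xi(\sqrt nHV)\le u_0+x\big)\pi(dH).$$
*Uniformly in $F$ and $\pi$:*

1. *$\Lambda(x)=(1+o(1))e^x$ for $|x|\le\ln n$, also when the integral is restricted to $n\delta(F,H)\le\ln^2n$;*
2. *$\Lambda(x)\le Ke^{cx}$ for $x\le0$;*
3. *the integrand is at most $e^{-cn}$ for $x\le\ln n$.*

For Theorem 2, extend $\bar C$ to a bounded function with bounded, uniformly continuous derivative, keeping its rows in $A$ equal to the identity. Put $\Xi_n=\sqrt n(S-\theta_1)$.

**Lemma 7.** *Assume* (a)–(c).

1. *The law of $S$ tends to $\nu_1$ in total variation, and $\sqrt n(\hat C-\bar C(S))\to0$ in $L^2$.*
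2. $n\mathbb E[\operatorname{tr}\theta-g(F_n)-\Delta]\to\mathbb E[b(\theta_1)-(d-1)\alpha(\bar F(\theta_1))]$.
3. *There is a bounded Lipschitz map $s$ with $\delta(F,H)\ge c\|(FF^T)_A-s(HH^T)\|^2$ for all $H$ and all $F$ in a neighbourhood of $\bar F(\Theta_1)$.*
4. *Fix $\sigma\in\Theta_1$. There is a closed set $\mathcal H$, meeting every orbit $\{HO:O\text{ orthogonal}\}$, in which $\delta(F,\cdot)$ has a unique zero $H(F)$ for $F$ near $\bar F(\sigma)$. This zero is smooth in $F$. For a positive-definite form $\mathcal Q$ on the span of $\mathcal H$,*
$$\delta(F,H)=(1+o(1))\,\mathcal Q(H-H(F))$$
*as $F\to\bar F(\sigma)$ and $H\to H(\bar F(\sigma))$ in $\mathcal H$. The derivative $\dot H$ of $H(\bar F(\cdot))$ at $\sigma$ satisfies $\mathcal Q(\dot Hx)=x^TQ_\sigma x>0$ for $x\ne0$.*

Note that $\delta(F,HO)=\delta(F,H)$. Put
$$z_\pi=n^{d/2}Z_\pi(F_n),\qquad z_*(\sigma)=(2\pi)^{d/2}q(\sigma)\det(Q_\sigma/\alpha)^{-1/2}.$$
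Given (5) and Lemma 7(2), Theorem 2 reduces to
$$\inf_\pi\mathbb E[-\alpha(F_n)\ln z_\pi]\longrightarrow\mathbb E[-\alpha(\bar F(\theta_1))\ln z_*(\theta_1)].\tag{7}$$
The limit is finite because $q$ is bounded with compact support. The gain $F_n$ leaves the neighbourhood in Lemma 7(3) with probability $O(1/n)$. Since $|\ln z_\pi|\le K\ln n$, we may ignore this event too.

### A. Achievability proofs

**Theorem 1.** Take the zero codeword and $J-1$ independent codewords $\sqrt nHV$, with $H\sim\pi$ and $V$ uniform. By Lemma 6, for $|x|\le\ln n$,
$$\mathbb P(\min\xi>u_0+x)\le\exp\{-(1+o(1))e^x\}.$$
Also $\min\xi\le\xi(0)\le Kn$. Integrate in $x$ and use
$$\int_0^\infty e^{-e^x}dx-\int_{-\infty}^0(1-e^{-e^x})\,dx=-\gamma.\tag{8}$$
This gives $\mathbb E\psi_{\mathcal C}(F)\le u_0-\gamma+o(1)$. With (6), it proves "$\le$" in (5).

Since $S$ is sufficient and tends to $\theta_1$, martingale convergence gives $\hat C\to\bar C(\theta_1)$ almost surely. Thus $\mathbb E[\operatorname{tr}\theta-g_{R'}(F_n)]\to D^{\mathcal B}(R')$ for each $R'$. Strict monotonicity gives the root $R_n$ and $R_n\to R$. As $L_n(\nu,R_n)=nR_n+O(\ln n)$, the Bayesian upper bound follows.

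In the nonBayesian setting, the proof of Theorem 3 shows directly from (1) that $\sup_\nu L_n(\nu,R)=nR+O(\ln n)$. Fix $\epsilon>0$ and take $J=\lceil\exp(\sup_\nu L_n+\epsilon)\rceil$. Let $\Upsilon(\nu,\pi)$ be the mean of (6) over the random codebook, with $\pi$ admissible and supported on $\mathcal G$. For some $\eta>0$ and all large $n$,
$$\sup_\nu\inf_\pi\Upsilon(\nu,\pi)\le n\Delta-4\eta.$$
We extract one deterministic code in three steps.

*One gain law.* For fixed $n$, the distortions of all codes with gains in $\mathcal G$ are equicontinuous in $\tau$. Choose a finite $\Theta'\subseteq\Theta$ that approximates their maxima within $\eta$. On priors supported on $\Theta'$, $\Upsilon$ is continuous and concave, being an average of Bayes risks. It is convex in $\pi$, because the probability that all random codewords miss a ball is a power of an affine function of $\pi$. The minimax theorem for concave-convex functions [22] gives one $\pi$ with $\Upsilon\le n\Delta-3\eta$ for all these priors.

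*One codebook.* Fix $F\in\mathcal F$, and let $\omega_j$ be the $U$-probability that random codeword $j$ uniquely minimizes $\xi$. Deleting it changes $\psi_{\mathcal C}(F)$ by at most $Kn\omega_j$. By Lemma 6(3),
$$\sum_j\omega_j^2\le\max_j\omega_j\le e^{-cn}+\mathbb P_U(\min\xi>u_0+\ln n).$$
The last term has mean at most $e^{-n/2}$. The Efron–Stein inequality gives $\operatorname{Var}\psi_{\mathcal C}(F)\le e^{-cn}$. The function $2\alpha\psi_{\mathcal C}-ng$ is $Kn$-Lipschitz in $F$. Chebyshev's inequality on an $n^{-2}$-net of $\mathcal F$ therefore gives a codebook for which this function is everywhere within $O(1/n)$ of its mean. Its Bayesian distortion is at most $n\Delta-2\eta$ for every prior on $\Theta'$.

*One encoder.* For this codebook, a second application of the minimax theorem gives a randomized encoder with distortion at most $n\Delta-\eta$ throughout $\Theta'$. By [23], a randomized choice among finitely many actions can be made deterministic while preserving its integrals against finitely many finite nonatomic measures. Apply this to the Gaussian laws of $X_A^n$ weighted by the conditional distortion of each codeword. The resulting code has distortion at most $n\Delta$ on $\Theta$. ∎

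**Theorem 2.** Let $\pi$ be the law of $T(\bar F(\sigma))^{1/2}$ for $\sigma\sim q$. Substitute $\sigma=S+x/\sqrt n$ in $Z_\pi$. Almost surely, $\theta_1$ is a Lebesgue point of $q$. Parts 1 and 4 of Lemma 7, applied on bounded sets of $x$, give
$$z_\pi\ge z_*(\theta_1)-o_{\mathbb P}(1).$$
Near $\bar F(\Theta_1)$ the map $T(F)^{1/2}$ is Lipschitz, because $T(F)$ has constant rank. Restrict $\sigma$ to the ball $B_n$ of radius $n^{-1/2}$ about $\theta_1$. Lemma 4(3) gives
$$-\ln z_\pi\le K+Kn\|F_n-\bar F(\theta_1)\|^2-\ln\big(n^{d/2}q(B_n)\big),$$
where $q(B_n)=\int_{B_n}q$. Partitioning $\Theta_1$ into $O(n^{d/2})$ cells of diameter at most $n^{-1/2}$ shows that $\mathbb E[1/q(B_n)]\le Kn^{d/2}$. With Lemma 7(1), this makes $(-\ln z_\pi)^+$ uniformly integrable. The upper bound in (7) follows. ∎

**Theorem 3.** We bound $L_n(\nu,R)$ uniformly in $\nu$. For small $|t|$, let $\tau^t$ maximize $D(R+t,\cdot)$. Put $C_t=C_{\tau^t}$ and $P_t=P_{R+t}(F_{\tau^t})$, and define the linear functional
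$$w_t(\tau)=\operatorname{tr}\tau-2\langle P_tC_t,\tau_{\mathcal MA}\rangle+\langle C_t^TP_tC_t,\tau_A\rangle.$$
Expanding the square verifies
$$w_t(\tau)-D(R+t,\tau)=\big[g_{R+t}(F_\tau)-\langle P_t,F_\tau F_\tau^T\rangle\big]+\|P_t^{1/2}(C_\tau-C_t)\tau_A^{1/2}\|^2.\tag{9}$$
By Lemma 4(2), this is $O(\|\tau-\tau^t\|^2)$. Differentiating along segments from $\tau^t$ in $\Theta$ gives
$$w_t(\tau)\le D^{n\mathcal B}(R+t),\qquad\tau\in\Theta.\tag{10}$$

Given $S$, put $N_t=P_t^{1/2}C_tS^{1/2}$ and define $a_t$ by $\det(I+N_tN_t^T/a_t)=e^{2R}$. Then $c\le a_t\le K$. Set
$$I+W_t=(I-P_t)^{1/2}(I+N_tN_t^T/a_t)(I-P_t)^{1/2},\qquad Y_t=\sqrt{a_t}\,(I-P_t)^{-1/2}(I+W_t)^{1/2},$$
$$\Gamma_t=(Y_t^{-1}N_t)^T,\qquad \Omega_t=P_t^{1/2}(I-P_t)^{-1/2},\qquad H_t=P_t^{1/2}Y_t=\sqrt{a_t}\,\Omega_t(I+W_t)^{1/2}.$$
Since $Y_tY_t^T=a_tI+N_tN_t^T$, we have
$$\mathcal I(\Gamma_t)=R,\qquad \|H_t\|^2=\|N_t\|^2-a_t\operatorname{tr}W_t,\qquad \langle H_t,F_n\Gamma_t\rangle=\langle P_tC_t,\hat CS\rangle.$$
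Also $\ln\det(I+W_t)=-2t$ and $0\prec I+W_t\preceq e^{2R}I$. Hence $\operatorname{tr}W_t\ge-2t+c\|W_t\|^2$.

Let $\hat\Sigma=\frac1nX^n_{\mathcal M}(X^n_{\mathcal M})^T$, so that $\mathbb E[\hat\Sigma_{\mathcal MA}\mid S]=\hat CS$. For any choice $t=t(S)$ among finitely many small values, it follows that
$$\mathbb E\big[\operatorname{tr}\theta+\|H_t\|^2-2\langle H_t,F_n\Gamma_t\rangle\big]\le\mathbb E\big[w_t(\hat\Sigma)+2a_tt-c\|W_t\|^2\big].\tag{11}$$

Let $\mu_{H'}$ have density proportional to $(1+\sqrt n\|H-H'\|)^{-m^2-1}$. Use $\delta(F_n,H)\le g+\|H\|^2-2\langle H,F_n\Gamma_t\rangle$, and apply Jensen's inequality to the uniform law on the ball of radius $n^{-1/2}$ about $H_t$. This gives
$$-ng-2\alpha\ln Z_{\mu_{H'}}(F_n)\le n\big[\|H_t\|^2-2\langle H_t,F_n\Gamma_t\rangle\big]+K\ln(2+\sqrt n\|H_t-H'\|).\tag{12}$$

*Arbitrary $\Delta$.* Take $t=0$. Let $\pi$ be the uniform mixture of the laws $\mu_{x\Omega_0}$, with $x$ in an $n^{-1/2}$-grid covering the range of $\sqrt{a_0}$. Selecting one of these $O(\sqrt n)$ components adds $\frac12\ln n+K$ to $-\ln Z_\pi$. The nearest centre is within $K(n^{-1/2}+\|W_0\|)$ of $H_0$. The logarithm in (12) is therefore absorbed, up to a constant, by $-cn\|W_0\|^2$. By (10)–(12),
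$$L_n(\nu,R)\le nR+\ln n+K.$$

*Under (4).* Convexity in the rate gives
$$D(R,\tau^t)\ge2D^{n\mathcal B}(R+t)-D^{n\mathcal B}(R+2t)=\Delta-O(t^2).$$
Apply (9) and (10) with index $0$ at $\tau=\tau^t$. Both nonnegative terms in (9) are $O(t^2)$. By Lemma 4(1) and the Lipschitz dependence of $P$ on the rate,
$$P_t-P_0=O(t),\qquad P_0^{1/2}(C_t-C_0)=O(t).$$
Thus $P_tC_t$ and $C_t^TP_tC_t$ differ from their values at $0$ by $O(t)$. So do the coefficients of $w_t$, and so does $a_t$, uniformly in $S$.

Choose $t=-n^{-1/2}$ if $a_0(S)\ge\alpha_*$, and $t=n^{-1/2}$ otherwise. Then
$$\mathbb Ew_t(\hat\Sigma)=\mathbb Ew_t(\theta)+\mathbb E(w_t-w_0)(\hat\Sigma-\theta)\le\Delta-2\alpha_*\mathbb Et+K/n.$$
Consequently $n$ times the right side of (11) is at most
$$n\Delta+K-\mathbb E\big[2\sqrt n|a_0-\alpha_*|+cn\|W_t\|^2\big].$$
Let $\pi$ be the equal mixture of the two laws $\mu_{H'}$ with $H'=\sqrt{\alpha_*}\,\Omega_{\pm n^{-1/2}}$. Since
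$$\|H_t-\sqrt{\alpha_*}\,\Omega_t\|\le K\big(n^{-1/2}+|a_0-\alpha_*|+\|W_t\|\big),$$
the logarithm in (12) is again absorbed. Hence $L_n(\nu,R)\le nR+\frac12\ln n+K$.

Finally, the convex function $D^{n\mathcal B}$ has a second-order expansion at almost every $R$. Being locally Lipschitz, it maps the exceptional rates to a null set of distortion levels. ∎

### B. Converse proofs

We must show that no arrangement of codewords improves on (8). Let $\phi$ and $\Phi$ be the standard normal pdf and distribution function.

**Lemma 8.** *There is a function $\Psi$ with $\Psi(t)\sim1-\Phi(t)$ as $t\to\infty$ such that, for any jointly Gaussian standard normal variables $G_1,\dots,G_N$ and any $t_j>0$,*
$$\mathbb P(G_j\le t_j\ \text{for all }j)\ge\exp\Big(-\sum_j\Psi(t_j)\Big).$$

The function $-\Psi$ is the potential of [19], whose tilting method also leads to this inequality. A direct proof is in the Appendix.

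**Lemma 9.** *For each $n$, take finitely many events*
$$\mathcal E_j=\{n\langle B_j,UV_j^T\rangle\ge nh(B_j)+x_j\},$$
*with $V_jV_j^T=I_m$, $|x_j|\le\ln^3n$, and $B_j$ in a fixed compact set avoiding $0$. If $\limsup\sum_j\mathbb P(\mathcal E_j)\le\Lambda<\infty$, then $\liminf\mathbb P(\text{no }\mathcal E_j\text{ occurs})\ge e^{-\Lambda}$.*

**Proof.** Write $\mathcal E_j=\{n\langle U,\tilde B_j\rangle\ge t_j\}$, where $\tilde B_j=B_jV_j$, $\|\tilde B_j\|\le K_0$ and $t_j\ge c_0n$. Let $f_j(y)$ be the probability of this event with threshold $t_j+y$. By Lemma 5,
$$f_j(y)\le Kf_j(0)e^{-\beta_j'y}\ \text{ for all }y,\qquad f_j(y)=(1+o(1))f_j(0)e^{-\beta_jy}\ \text{ for bounded }y.\tag{13}$$

Fix $\eta>0$, and choose $x_0>0$ with $\Psi\le(1+\eta)(1-\Phi)$ on $[x_0,\infty)$. Let $\ell$ be a large constant. Take $U'$ uniform and an independent $k\times n$ standard Gaussian matrix $G_0$. Put
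$$G=G_0(I-U'^TU'),\qquad \tilde U=(1+\ell/n)^{-1/2}\big(U'+\sqrt\ell\,G/n\big).$$
The law of $\tilde U$ is invariant under right rotations. In its polar decomposition $\tilde U=NU$, the factor $U$ is therefore uniform and independent of $N=(\tilde U\tilde U^T)^{1/2}$. Use this $U$ to realize the events. For every $j$,
$$|n\langle\tilde U-U,\tilde B_j\rangle|\le\zeta:=nK_0\|N-I\|\le K_0\ell\,\|GG^T/n-I\|.$$
The matrix $GG^T$ is Wishart with $n-k$ degrees of freedom. Thus $\zeta\to0$ in probability, and each fixed exponential moment of $\zeta$ is eventually bounded.

Let $\mathcal E_j'=\{n\langle\tilde U,\tilde B_j\rangle>t_j-\eta\}$. Independence of $U$ and $\zeta$, together with (13), gives
$$\sum_j\mathbb P(\mathcal E'_j)\le\sum_j\mathbb Ef_j(-\eta-\zeta)\le\Lambda e^{K\eta}+o(1).\tag{14}$$
Given $U'$, the event $\mathcal E_j'$ says that the centered Gaussian variable $\sqrt\ell\langle G,\tilde B_j\rangle$ exceeds
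$$(t_j-\eta)\sqrt{1+\ell/n}-n\langle U',\tilde B_j\rangle.$$
Its standard deviation is at most $K_0\sqrt\ell$. Call $U'$ good if all these thresholds are at least $x_0K_0\sqrt\ell$. For large $n$, (13) gives
$$\mathbb P(U'\text{ is not good})\le\sum_jf_j\big(c_0\ell/3-2\eta-x_0K_0\sqrt\ell\big)\le\eta,$$
provided $\ell$ was chosen large enough.

For good $U'$, apply Lemma 8 after discarding variables of variance zero. Jensen's inequality and (14) then give
$$\mathbb P(\text{no }\mathcal E_j')\ge\mathbb E\exp\Big(-(1+\eta)\sum_j\mathbb P(\mathcal E'_j\mid U')\Big)-\eta\ge e^{-(1+\eta)\Lambda e^{K\eta}}-\eta-o(1).$$
If $\zeta<\eta$ and no $\mathcal E'_j$ occurs, then no $\mathcal E_j$ occurs. Let $n\to\infty$ and then $\eta\to0$. ∎

**Theorem 1.** Take any codebook of size $J$. Adding $J/n+O(n^{m^2/2})$ codewords makes the empirical law $\pi$ of its gains admissible. This changes $\ln J$ by $o(1)$ and cannot increase distortion.

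Consider any sequence of such codebooks, rates and matrices $F\in\mathcal F$, and fix $x$. By Lemma 6(1), the events $\{\xi(y)\le u_0+x\}$ for codewords with $n\delta>\ln^2n$ have total probability $o(1)$. The remaining events satisfy Lemma 9 with $\Lambda=e^x$, by (17) below. Hence
$$\liminf\mathbb P_U(\min\xi>u_0+x)\ge e^{-e^x}.$$
Integrate, using Fatou's lemma for $x>0$ and the dominating bound of Lemma 6(2) for $x<0$. By (8),
$$\psi_{\mathcal C}(F)\ge u_0-\gamma-o(1).$$
The sequence was arbitrary, so the error is uniform. With (6), this completes the proof of (5).

It follows that a Bayesian code of size $\lfloor e^{L_n(\nu,R_n)-\epsilon}\rfloor$ has distortion above $n\Delta$ for large $n$, as does every smaller code. Peak distortion dominates the average under each prior. Uniformity in $\nu$ therefore gives the nonBayesian converse as well. ∎

**Theorem 2.** Let $\pi$ be any admissible law. Lemma 7(3) implies
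$$\ln z_\pi\le K\|\Xi_n\|^2+\ln\Big(n^{d/2}\int e^{-cn\|\theta_1-s(HH^T)\|^2}\pi(dH)\Big).$$
The argument of the last logarithm has bounded mean, because $\nu_1$ is bounded. So $(\ln z_\pi)^+$ is uniformly integrable over $n$ and $\pi$.

Fix $\epsilon>0$, and regard $F_n$ as a function of the value $\sigma$ of $S$. Let $\mathcal A_n\subseteq\Theta_1$ be the set where $\nu_1\ge\epsilon$, the pdf of $S$ is at most $(1+\epsilon_n)\nu_1$, and $\sqrt n\|F_n-\bar F\|\le\epsilon_n$. By Lemma 7(1), if $\epsilon_n\to0$ slowly enough, then $\mathbb P(S\in\mathcal A_n)\to\mathbb P(\nu_1(\theta_1)\ge\epsilon)$. We claim that
$$\sup_H\int_{\mathcal A_n}\Big(\frac n{2\pi}\Big)^{d/2}\det\Big(\frac{Q_\sigma}{\alpha}\Big)^{1/2}e^{-n\delta(F_n,H)/(2\alpha(F_n))}\,d\sigma\le1+o(1).\tag{15}$$

Take any sequence $H_n$, put $s_n=s(H_nH_n^T)$, and substitute $\sigma=s_n+x/\sqrt n$. The new integrand is at most $Ke^{-c\|x\|^2}$. Along a subsequence, $s_n\to\sigma_0$. The integral tends to zero unless $\sigma_0\in\Theta_1$. In that case, rotate $H_n$ into the set $\mathcal H$ belonging to $\sigma_0$.

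Along a further subsequence, $\sqrt n(H_n-H(\bar F(s_n)))$ either tends to infinity in norm or converges to some $Y$. By Lemma 7(4), the integrand tends to zero in the first case. In the second, the upper limit of the integral is at most
$$(2\pi)^{-d/2}\det(Q_{\sigma_0}/\alpha)^{1/2}\int e^{-\mathcal Q(Y-\dot Hx)/(2\alpha)}dx\le1,$$
by completing the square. This proves (15).

Since $q=\alpha\nu_1/\mathbb E\alpha$, (15) gives
$$\mathbb E\big[\alpha(F_n)\,z_\pi/z_*(S);\ S\in\mathcal A_n\big]\le\mathbb E\alpha+o(1).$$
On $\mathcal A_n$, use $-\ln z_\pi\ge-\ln z_*(S)+1-z_\pi/z_*(S)$ and convergence in total variation. Off $\mathcal A_n$, use uniform integrability. Letting $n\to\infty$ and then $\epsilon\to0$ proves the lower bound in (7). ∎

**Theorem 3.** Let $\nu$ be the point mass at $\tau^0$. Then $F_nF_n^T$ has mean $F_{\tau^0}F_{\tau^0}^T$ and variance $O(1/n)$. Lemma 4(2) gives $\mathbb Eg(F_n)\le g(F_{\tau^0})+K/n$. As $Z_\pi\le1$,
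$$L_n(\nu,R)\ge nR+\tfrac12\ln n-K.$$
Theorem 1 now gives both assertions about $J_n$. By (3) and continuity in $\Delta$, the USRDf is $R$. The equation $\max_\tau D(R,\tau)=\Delta$ says precisely that $R=\max_\tau\rho_A(\Delta,\tau)$. ∎

## Appendix

### A. Proof of Lemma 4

The function $P\mapsto\langle P,FF^T\rangle+\alpha\ln\det(I-P)$ is $\alpha$-strongly concave on $0\preceq P\prec I$. Its gradient at $P(F)$ is negative semidefinite and orthogonal to $P(F)$, so $P(F)$ is its maximizer. Since $\det(I-P(F))=e^{-2R}$ and $\langle P(F),FF^T\rangle=g(F)$, part 1 follows.

For part 2, put $Y=P(F)-P(F')$. Part 1 at $F$ and at $F'$ gives
$$0\le\langle Y,FF^T\rangle\le\langle Y,FF^T-F'F'^T\rangle-\tfrac12\alpha(F')\|Y\|^2.$$
Maximize the right side over $Y$.

For part 3, write
$$\delta(F,H)=\min_{\Gamma\in\mathcal K}\big\{g(F)-\|F\Gamma\|^2+\|H-F\Gamma\|^2\big\}.$$
By part 1 applied to $F^T$, the minimizer satisfies
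$$\tfrac\alpha2\|\Gamma\Gamma^T-P(F^T)\|^2+\|H-F\Gamma\|^2\le\delta(F,H).\tag{16}$$
Now $T(F)=FP(F^T)F^T$. Also, every $H'$ with $H'H'^T=T(F)$ equals $F\Gamma$ for some $\Gamma$ with $\Gamma\Gamma^T=P(F^T)$. All claims follow. ∎

### B. Proof of Lemma 5

We have $\nabla\mathcal I=(I-\Gamma\Gamma^T)^{-1}\Gamma$. Rotate so that $\Gamma=[\operatorname{diag}(\sqrt{p_i}),0]$. The Hessian $\mathsf H$ of $\mathcal I$ is then block diagonal, with blocks
$$\frac{1+p_i}{(1-p_i)^2},\qquad\frac1{1-p_i},\qquad\frac1{(1-p_i)(1-p_j)}\begin{pmatrix}1&\sqrt{p_ip_j}\\ \sqrt{p_ip_j}&1\end{pmatrix}.$$
These act, respectively, on the entry $(i,i)$, on each entry $(i,j)$ with $j>k$, and on each pair $(i,j),(j,i)$ with $i<j\le k$. All eigenvalues are at least $1$. This gives uniqueness of $\Gamma_B$, and smoothness follows from the implicit function theorem. When $\mathcal I(\Gamma)=R$,
$$\langle\nabla\mathcal I,\mathsf H^{-1}\nabla\mathcal I\rangle=v,\qquad \det\mathsf H=e^{2(k+m+1)R}\prod_{i\le j}(1-p_ip_j).$$

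For $n\ge k+m$, the matrix $UV^T$ has pdf $c_ne^{-n'\mathcal I(\Gamma)}$ on $\Gamma\Gamma^T\prec I$, where $n'=n-k-m-1$ [21, Ch. 7]. Laplace's method at $0$ gives $c_n\sim(n/2\pi)^{km/2}$. Substitute
$$\Gamma=\Gamma_B+\frac{(x+y)B}{n\|B\|^2}+\frac z{\sqrt n},\qquad y\ge0,\quad z\perp B.$$
Then $n'\mathcal I(\Gamma)$ equals $n'R+\beta'(x+y)$ plus a remainder that is at least $n'\|z\|^2/(2n)$. Integration gives the bound for all $x$.

For $|x|\le n^{1/4}$, the remainder is $\frac12\langle z,\mathsf Hz\rangle+o(1)$, uniformly for bounded $(y,z)$. Dominated convergence gives the asymptotic formula, on using
$$\beta^2\|B\|^2\det(\mathsf H|_{B^\perp})=v\det\mathsf H.\qquad∎$$

### C. Proof of Lemma 6

Note that $u_0=O(\ln n)$. With $B=F^TH$,
$$\xi(\sqrt nHV)\le u\iff n\langle B,UV^T\rangle\ge nh(B)+n\delta(F,H)/2-\alpha u.\tag{17}$$
Since $g\ge c$, for $u\le K\ln n$ this event is empty unless $H\in\mathcal G$ and $\|B\|\ge c$. So Lemma 5 applies. It gives part 3, and shows that gains with $n\delta>\ln^2n$ contribute at most $e^{-c\ln^2n}$ to $\Lambda(x)$ for $x\le\ln n$.

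Suppose $n\delta\le\ln^2n$. Then $H\in\mathcal G$ and $\|B\|\ge c$, and (16) gives $\kappa=e^{-\chi(F)-\gamma}+o(1)$. As a function of the rate, $\delta$ is nonnegative and has the Lipschitz derivative $2\alpha-2/\beta$. Moving the rate by $\pm\sqrt\delta$ shows that
$$|\alpha-1/\beta|\le K\sqrt\delta\le K\ln n/\sqrt n.$$
For $|u|\le K\ln n$, the probability of (17) is therefore
$$(1+o(1))\,n^{-1/2}\exp\{-nR-\chi-\gamma+u-n\delta/(2\alpha)\}.$$
Integrating against $\pi$ and using $Z_\pi\ge n^{-K}$ proves part 1. For $x\le0$, the upper bound of Lemma 5 acquires a factor $e^{\beta'\alpha x}\le e^{cx}$ relative to $x=0$. This proves part 2. ∎

### D. Proof of Lemma 7

*Part 1.* By the local limit theorem for Wishart matrices and Scheffé's lemma, the pdf of $(\theta_1,\Xi_n)$ converges in $L^1$ to that of $(\theta_1,\Xi)$. The shears $(\sigma,x)\mapsto(\sigma+x/\sqrt n,x)$ preserve volume and converge strongly to the identity as operators on $L^1$. Hence $(S,\Xi_n)\to(\theta_1,\Xi)$ in total variation.

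The conditional law of $\Xi$ is symmetric, and $\Xi_n$ has bounded fourth moments. Truncation therefore gives $\mathbb E[\Xi_n\mid S]\to0$ in $L^2$. Since $\hat C=\mathbb E[\bar C(\theta_1)\mid S]$, the claim follows on conditioning
$$\sqrt n(\bar C(\theta_1)-\bar C(S))=-\bar C'(S)[\Xi_n]+o_{L^2}(1)$$
on $S$.

*Part 2.* Put $F'=\bar C(\theta_1)S^{1/2}$. Outside an event of exponentially small probability, (c) gives
$$g(F')=\|F'\|^2-k\,\alpha(\bar F(\theta_1))\det(\theta_1^{-1}S)^{1/k}.$$
A second-order expansion gives $\mathbb E[\det(\theta_1^{-1}S)^{1/k}\mid\theta_1]=1-(d-1)/(kn)+o(1/n)$. Thus
$$n\mathbb E[g(F')-g(\bar F(\theta_1))]\to(d-1)\mathbb E\alpha.$$
Next expand $C\mapsto g(CS^{1/2})$ about $\hat C$ and evaluate it at $\bar C(\theta_1)$. The linear term has mean zero given $S$. By Lemma 4(2), the remainder is $O(\|\bar C(\theta_1)-\hat C\|^2)$, so $n$ times the remainder is uniformly integrable. As $g$ is smooth near $\bar F(\Theta_1)$, part 1 yields $n\mathbb E[g(F')-g(F_n)]\to\mathbb Eb$. Subtract the two limits.

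*Part 3.* Near $\bar F(\Theta_1)$, the matrix $T=T(F)$ has rank $k$ and determines $\alpha$ through $\det(I+T/\alpha)=e^{2R}$. Moreover $FF^T=T+\alpha\Pi$, where $\Pi$ projects onto the top $k$ eigenvectors of $T$. So $(FF^T)_A$ is a smooth function of $T$. Extend it to a bounded Lipschitz map $s$. Use Lemma 4(3) on $\mathcal G$, and $\delta\ge c$ outside $\mathcal G$.

*Part 4.* Choose bases in which $F_0=\bar F(\sigma)$ is diagonal. Let $\mathcal H$ consist of the matrices whose first $k$ rows are $[H_1,0]$ with $H_1\succeq0$. Polar decomposition shows that it meets every orbit. The zeros of $\delta(F,\cdot)$ are the solutions of $HH^T=T(F)$. Near $F_0$ there is exactly one in $\mathcal H$, and it is smooth in $F$:
$$H(F)=\begin{pmatrix}T_{11}^{1/2}&0\\T_{21}T_{11}^{-1/2}&0\end{pmatrix}.$$
Since $\delta$ is smooth and nonnegative, Taylor's theorem applies with
$$\mathcal Q(Y)=\|Y\|^2-\nabla^2h[F_0^TY,F_0^TY].$$
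At $B=F_0^TH(F_0)$ we have $\beta=1/\alpha$. Differentiating $\nabla\mathcal I(\Gamma_B)=\beta B$ and $\mathcal I(\Gamma_B)=R$ gives
$$\nabla^2h[W,W]=\frac1\alpha\Big(\langle W,\mathsf H^{-1}W\rangle-\frac{\langle\nabla\mathcal I,\mathsf H^{-1}W\rangle^2}v\Big).$$
Insert the blocks from Appendix B, and put $\eta_i=\sqrt{\lambda_i-\alpha}$. On the span of $\mathcal H$,
$$\mathcal Q(Y)=\sum_{i>k}\sum_jY_{ij}^2+\sum_{i,j\le k}\frac{(\eta_i+\eta_j)^2Y_{ij}^2}{2(\lambda_i+\lambda_j-\alpha)}+\frac\alpha v\Big(\sum_{i\le k}\frac{\eta_iY_{ii}}{2\lambda_i-\alpha}\Big)^2,$$
which is positive definite. For $Y=\dot Hx$ we have $\dot T=H(F_0)Y^T+YH(F_0)^T$, and the expression becomes (2). Finally, $\dot H$ is injective because $s(T(\bar F(\sigma)))=\sigma$. ∎

### E. Proof of Lemma 8

Let $r(x)=\phi(x)/\Phi(x)$. The pdf $f_x(y)=\phi(y-x)/\Phi(x)$ on $y\ge0$ has value $r(x)$ at $0$ and mean $M(x)=x+r(x)$. The function $r$ decreases from $\infty$ to $0$, and $M$ increases from $0$ to $\infty$ [19, Prop. 5.3]. Put
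$$\Psi(t)=\int_t^\infty r(M^{-1}(y))\,dy.$$
As $x\to\infty$ we have $M(x)-x=o(1/x)$, so $r(M^{-1}(t))\sim\phi(t)$. Hence $\Psi\sim1-\Phi$.

By approximation, assume that the covariance matrix $\Sigma$ of $G$ is nonsingular. Fix $\epsilon>0$ and consider
$$u(t)=\ln\mathbb P(G\le t)+\sum_j\big(\Psi(t_j)+\epsilon/t_j\big),\qquad t\in(0,\infty]^N.$$
This function is continuous. Since $\mathbb P(G\le0)>0$, it tends to infinity as $\min_jt_j\to0$, so it attains its minimum.

Suppose that a minimizer has a finite coordinate, and discard its infinite coordinates. Then
$$a_j:=\partial_j\ln\mathbb P(G\le t)=r(M^{-1}(t_j))+\epsilon/t_j^2.$$
Gaussian integration by parts gives $\mu:=\mathbb E[G\mid G\le t]=-\Sigma a$. In particular, $\langle a,\mu\rangle<0$.

Let $f$ be the conditional pdf of $t_j-G_j$ given $G\le t$. Then $f(0)=a_j$. The function $f(y)e^{y^2/2}$ is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave. Choose $x$ with $r(x)=a_j$, so that $M(x)<t_j$.

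The function $\ln(f/f_x)$ is concave and vanishes at $0$. Hence $f-f_x$ changes sign at most once, from positive to negative. It follows that $t_j-\mu_j\le M(x)<t_j$. Thus every $\mu_j$ is positive, contradicting $\langle a,\mu\rangle<0$.

The minimum is therefore $u(\infty,\dots,\infty)=0$. Let $\epsilon\to0$. ∎
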